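# Robust Exact Tracking with Separately Quantized Sensors: A Local Dichotomy Decided by Web Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**—A zoom quantizer conveys a vanishing tracking error with packets of fixed length, provided that one node measures this error. This paper studies errors that are functions of signals $y_1,\dots,y_l$ measured at different nodes, none of which needs to converge. The plant is nonlinear and has small unmodelled dynamics, the feedforward input is unknown to the network, and the sensors are sampled synchronously. We prove a dichotomy for a scalar error and regular sensors near a controllable, detectable and unstable equilibrium, with small transmission intervals and delays. If the set of zero-error measurements is locally given by an equation $\varphi_1(y_1)+\dots+\varphi_l(y_l)=0$, then a modulo quantizer of fixed packet length gives exponential convergence despite scheduling, delays and boundedly many successive dropouts. Otherwise no deterministic scheme gives convergence, and the best worst-case asymptotic error with $B$-bit packets is $2^{-\Theta(B)}$. The lower bound allows the nodes to overhear each other and to compete through real-valued priorities, as in the Try-Once-Discard protocol. For vector errors, we prove the sufficiency of the additive form and, under a rank condition, characterize when a distributed zoom quantizer exists. In an example, a two-link arm falls on either side of the dichotomy according to which angles its encoders measure.

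## I. Introduction

A control loop closed over a shared digital network is subject to scheduling, quantization, varying transmission intervals, delays and dropouts. The emulation approach designs the controller without the network, and then bounds the maximally allowable transmission interval (MATI) and the maximally allowable delay (MAD) [2]–[4]. Quantization is usually handled by zooming: the quantizer shrinks with the signal, so packets of fixed length achieve convergence [3], [5].

Tracking is harder, because the measured signals do not shrink. Emulation was extended to tracking without quantization in [6]. Ren and Xiong [1] treated all five effects together. To make zooming possible, they quantize the difference between the plant output and the reference output, so each component of this difference must be available at one node. They allow the two outputs to be used separately when the reference converges [1, Remark 2]. In many systems neither condition holds. The joint encoders of a robot and the sensor that observes its target are different devices, and the target keeps moving.

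Data-rate theory does not settle this case. The results in [7]–[9] concern stabilization, and in [10] the reference comes from an autonomous exosystem whose state is reconstructed. When an unknown input drives the reference, the nodes have to convey a small error without conveying the large signals that determine it. This paper determines when they can. The answer depends on the manifold $M$ of measurements with zero error, and on how its coordinates are divided among the nodes. We call $M$ *separable* if it is locally defined by a sum of functions of single nodes.

The first contribution concerns quantizers (Theorem 1). Suppose that the derivative of the error with respect to each node's signal has full rank. Then a distributed zoom quantizer of bounded length exists locally if and only if $M$ is separable. Otherwise resolution $\mu$ costs at least a constant times $\log(1/\mu)$ bits. This holds for any number of nodes and any signal dimensions.

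The second contribution is a tracking scheme for separable $M$ (Theorem 2). Under an emulation assumption, with a known bound on the initial error and small MATI, MAD and unmodelled dynamics, the error converges exponentially. The reference need not converge, delays may exceed transmission intervals, and non-saturation of the quantizer is proved. This covers the output difference of [1] with its two terms measured at different nodes.

The third contribution is a converse (Theorem 3). Near a controllable equilibrium with regular sensors, curvature of $M$ can hide an unstable mode from the network. Arbitrarily small unmodelled dynamics then force a positive error floor on every deterministic scheme, whatever the packet length and the MATI. For scalar errors and detectable unstable equilibria, the two results give a necessary and sufficient condition (Theorem 4). To our knowledge, this obstruction to networked control has not been identified before.

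Several ingredients have precedents. Encoding a sum through residues is due to Körner and Marton [11], with real-valued versions in [12], [13]. Lemma 1 is in substance classical web geometry [14], [15]. Mixed derivatives were used to bound the exchange of real numbers in [16], and a dichotomy between group laws and generic relations appears in incidence geometry [17]. The smoothing effect of curvature for three scalar functions is due to Joly, Métivier and Rauch [18] and Christ [19]. Lemma 4 belongs to the theory begun in [20], and its proof uses a Cauchy–Schwarz step from [21]. Indistinguishability of shifted incidences was recently proved for two parties with integer inputs in [22]. We also use standard tools of communication complexity [23].

Section II gives preliminaries, and Section III formulates the problem. Section IV develops distributed quantizers, and Section V contains the tracking results. Section VI constructs the measurements used in the lower bounds. Sections VII and VIII give an example and conclusions.

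## II. Preliminaries

The Euclidean norm is $|\cdot|$, and smooth means $C^\infty$. We write $X\lesssim Y$ for $X=O(Y)$. Let $l\ge2$, $y=(y_1,\dots,y_l)$, $y_i\in\mathbb R^{n_i}$ and $n_y=\sum_i n_i$. A *product function* is a function $\prod_iF_i(y_i)$ with all $|F_i|\le1$.

Let $\psi:\mathbb R^{n_y}\to\mathbb R^k$ be smooth, with rank $k$ at the points of $M:=\psi^{-1}(0)$ under consideration. A point of $M$ is *regular* if every $\partial\psi/\partial y_i$ has rank $k$ there. For $k=1$, this says that no partial gradient vanishes. The level sets of the $y_i$ form a web on $M$. Put $d_0=2$ if $l=2$, and $d_0=3$ if $l\ge3$.

**Definition 1.** $M$ is *separable* at $\bar y\in M$ if there are smooth $\mathbb R^k$-valued functions $\varphi_i$ near $\bar y_i$ such that $\Phi(y)=\sum_i\varphi_i(y_i)$ has rank $k$ at $\bar y$ and vanishes on $M$ near $\bar y$. The point $\bar y$ is *flat* if such a $\Phi$ exists with the weaker property $\Phi(y)=O(|y-\bar y|^{d_0+1})$ on $M$. Otherwise it is *curved*.

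**Lemma 1.** *$M$ is separable at a regular point $y^0$ if and only if all points of $M$ near $y^0$ are flat.*

The proof is in the Appendix, where separability is expressed by identities of order at most three. For three scalar nodes and $M=\{y_3=F(y_1,y_2)\}$, the criterion is the classical vanishing of the web curvature:
$$\partial_1\partial_2\log|\partial_1F/\partial_2F|\equiv0.\tag{1}$$

We use the following form of van der Corput's estimate.

**Lemma 2** ([24, Proposition 2.1]). *Let $Q$ be a real polynomial of degree at most three without constant term, and let $\|Q\|$ be the sum of the absolute values of its coefficients. On a fixed cube, $\left|\int e^{\mathrm iQ}\right|\lesssim\|Q\|^{-1/3}$.*

## III. Problem Formulation

### A. Tracking with Separated Sensors

The plant and the reference system are
$$\dot x_{\rm p}=f(x_{\rm p},u_{\rm f}+u)+w,\qquad \dot x_{\rm r}=f(x_{\rm r},u_{\rm f}),\tag{2}$$
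with states in $\mathbb R^n$ and tracking error $\eta=x_{\rm p}-x_{\rm r}$. The feedforward input $u_{\rm f}$ is applied directly to both systems, and $u$ is the feedback input. A reference is *admissible* if $x_{\rm r}(t)\in\mathcal X$ and $u_{\rm f}(t)\in\mathcal U$ for all $t$, where $\mathcal X$ and $\mathcal U$ are given compact sets. The nodes and the feedback controller are not told which reference is in use.

Node $i$ measures $y_i$, and the error output is $z$:
$$y_i=g_i(x_{\rm p},x_{\rm r}),\qquad z=\psi(y),\qquad \psi(g(x,x))\equiv0.\tag{3}$$
The maps $f$ and $g=(g_1,\dots,g_l)$ are smooth. The term $w$ represents unmodelled dynamics. As in robust adaptive control [25], it is dominated by a normalizing signal:
$$|w(t)|\le\theta\,m(t),\qquad m(t):=\sup_{0\le s\le t}e^{-(t-s)}\big(|\eta(s)|+|u(s)|\big).\tag{4}$$
Thus $w$ vanishes under perfect tracking. The initial error satisfies $|\eta(0)|\le\rho_0$. The constants $\theta$ and $\rho_0$ are positive.

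### B. Information Transmission

**Assumption 1.** The network determines transmission times $0=t_0<t_1<\cdots$ with $0<h_{\min}\le t_{j+1}-t_j\le h_{\rm mati}$. At each $t_j$, all nodes take a sample and one node sends $B$ bits. A packet is either lost or delivered within time $h_{\rm mad}$. At most $\aleph$ successive packets are lost. A receiver can identify the index $j$ of a packet.

A *$B$-bit scheme* consists of the following deterministic rules.

- At $t_j$, each node computes a packet and a real priority from its own samples and from what it has received so far.
- The node of highest priority transmits, with ties going to the smallest index. Its packet and identity may be heard by all devices. The priorities are not revealed.
- The controller is wired to the actuator. It produces a measurable, locally bounded input $u$ from what it has received.

No limit is placed on memory or computation. Round-Robin and Try-Once-Discard scheduling [2] are special cases. Define
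$$\mathcal E(B):=\inf_{\text{schemes}}\ \sup\ \limsup_{t\to\infty}\big(|\eta(t)|+|u(t)|\big).$$
The supremum is over admissible references, initial errors, perturbations (4) and network behaviours. A finite escape time counts as an infinite error.

## IV. Development of Distributed Quantizers

### A. Modulo Quantizer

**Definition 2.** A *distributed zoom quantizer* on $\mathcal Y\subset\mathbb R^{n_y}$, with range $\Lambda\ge2$, resolution $\mu>0$ and length $B$, consists of encoders $q_i:\mathbb R^{n_i}\to\{0,1\}^B$ and a decoder $D$ such that
$$y\in\mathcal Y,\ |\psi(y)|\le\Lambda\mu\ \Longrightarrow\ |D(q_1(y_1),\dots,q_l(y_l))-\psi(y)|\le\mu.$$

**Proposition 1.** *Let $\mathcal Y$ be compact, and let $M$ be separable at every point of $M\cap\mathcal Y$. Then such quantizers exist for all $\Lambda$ and $\mu$, with a length $B=O(\log\Lambda)$ that is independent of $\mu$.*

*Proof:* Near a separable point, $\psi$ and $\Phi$ define the same manifold. Hence $\psi=Q\Phi$ for a smooth invertible matrix function $Q$. Cover $M\cap\mathcal Y$ by finitely many open boxes on which such factorizations $\psi=Q^\nu\sum_i\varphi_i^\nu$ hold. Let $L\ge1$ bound $Q^\nu$, $(Q^\nu)^{-1}$ and the Lipschitz constants of $Q^\nu$ and $\psi$ on the sets involved. By compactness there is $r_0\in(0,1]$ such that, if $y\in\mathcal Y$ and $|\psi(y)|\le r_0$, the ball of radius $r_0$ about $y$ lies in one box. Put
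$$r_1=\frac{r_0}{2L^2\Lambda},\qquad\Delta=\frac{\mu}{2Ll\sqrt k}.$$
Let $J$ be the least odd integer exceeding $2l(2L^2\Lambda\sqrt k+1)$.

Node $i$ sends two items. The first is a rounding of $y_i$, fine enough that the decoder obtains $\hat y$ with $|\hat y-y|\le r_1$. The second is the vector $\lfloor\varphi_i^\nu(y_i)/\Delta\rfloor \bmod J$, for each box whose $i$-th factor contains $y_i$. This takes $O(\log\Lambda)$ bits.

If $\Lambda\mu>r_0$, the decoder outputs $\psi(\hat y)$, whose error is at most $Lr_1<\mu$. Otherwise it selects a box containing the ball of radius $r_1$ about $\hat y$. Since $|\Phi^\nu(y)|\le L\Lambda\mu$, each entry of $\sum_i\lfloor\varphi_i^\nu/\Delta\rfloor$ has modulus less than $J/2$. The residues therefore determine this sum. Multiplying it by $\Delta$ gives $\hat\Phi$ with $|\hat\Phi-\Phi^\nu(y)|\le\mu/(2L)$. The output $Q^\nu(\hat y)\hat\Phi$ has error at most $\mu/2+Lr_1\cdot L\Lambda\mu\le\mu$. ∎

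### B. Obstruction at Curved Points

Split the coordinates of node $i$ as $s_i=(a_i,b_i)\in\mathbb R^k\times\mathbb R^{n_i-k}$, and let
$$T:=\Big\{s=(s_1,\dots,s_l):\ \sum_ia_i=0\Big\}.$$
A polynomial on $T$ is *additive* if it has the form $\sum_ip_i(s_i)$. For $\alpha_i\in\mathbb R^k$, adding $\alpha=(\alpha_1,\dots,\alpha_l)$ to $s$ means adding $\alpha_i$ to $a_i$.

**Lemma 3.** *Let $\bar y$ be regular and curved. There are smooth local coordinates at each node, centred at $\bar y_i$, and a non-additive homogeneous polynomial $P:T\to\mathbb R^k$ of degree $d$, with $2\le d\le d_0$, such that*
$$\psi(\varepsilon s+\varepsilon^d\alpha)=\varepsilon^d\Big(\sum_i\alpha_i-P(s)\Big)+O(\varepsilon^{d+1})\tag{5}$$
*uniformly for bounded $s\in T$ and bounded $\alpha$.*

*Proof:* By regularity, we can take $a_i=\frac{\partial\psi}{\partial y_i}(\bar y)(y_i-\bar y_i)$ as part of a coordinate system. Then $d\psi(0)=\sum_i da_i$. Let $-P$ be the quadratic Taylor term of $\psi|_T$. If $P=\sum_ip_i(s_i)$, replace $a_i$ by $a_i-p_i(s_i)$. This removes the quadratic term and preserves $d\psi(0)$. If $l\ge3$, repeat the step with the cubic term.

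If every term up to degree $d_0$ were removed, then $\sum_ia_i=O(|y-\bar y|^{d_0+1})$ on $M$, and $\bar y$ would be flat. So the process stops at a non-additive $P$, and Taylor's formula gives (5). ∎

Fix these choices. The vectors $\xi\in\mathbb R^k$ for which $\xi\cdot P$ is additive form a proper subspace $Z$. We call $\mathcal V:=Z^\perp\neq\{0\}$ the *hidden subspace* at $\bar y$. For $k=1$, it is all of $\mathbb R$. The next result, proved in Section VI, says that small displacements of the error along $\mathcal V$ are nearly invisible to product functions.

**Proposition 2.** *Let $\bar y$ be regular and curved, and let $\gamma=1/200$. For every sufficiently small $\rho>0$, there are a product set $\mathcal G=\prod_i\mathcal G_i$ with at most $\rho^{-2n_y}$ points and probability distributions $\mathbb P_z$ on $\mathcal G$, for $|z|\le\rho$, with two properties. First, on the support of $\mathbb P_z$,*
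$$|y-\bar y|\le\rho^\gamma,\qquad|\psi(y)-z|\le\rho^{1+\gamma}.\tag{6}$$
*Second, for every product function $F$,*
$$|\mathbb E_zF-\mathbb E_{z'}F|\le\rho^\gamma\quad\text{whenever }z-z'\in\mathcal V.\tag{7}$$

**Theorem 1.** *Let $y^0\in M$ be regular.*

1. *If $M$ is separable at $y^0$, then some neighbourhood of $y^0$ admits distributed zoom quantizers of every range, with length independent of $\mu$.*
2. *Otherwise, on any neighbourhood of $y^0$, every such quantizer of range $4$ has $B\ge(\gamma/l)\log_2(1/(3\mu))$ for all sufficiently small $\mu$.*

*Proof:* Item 1 follows from Proposition 1. For item 2, Lemma 1 gives a regular curved point in the interior of the neighbourhood. Apply Proposition 2 with $\rho=3\mu$, $z=0$ and $z'\in\mathcal V$, $|z'|=\rho$.

By (6), both distributions lie within the range of the quantizer, and their values of $\psi$ are more than $2\mu$ apart. Hence they never produce the same tuple of words. The indicator of each tuple is a product function. Summing (7) over all tuples gives $2\le2^{lB}\rho^\gamma$. ∎

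## V. Tracking Analysis

### A. Exact Tracking

Consider a controller $\dot x_{\rm c}=f_{\rm c}(x_{\rm c},\hat z)$, $u=g_{\rm c}(x_{\rm c})$, $x_{\rm c}(0)=0$, with locally Lipschitz data. Put $\zeta=(\eta,x_{\rm c})$ and $e=\hat z-z$. The following emulation assumption does not involve the network.

**Assumption 2.** There are $K\ge1$, $a\in(0,1]$ and $\bar\rho>0$ such that, for every admissible reference and as long as $|\zeta|\le\bar\rho$,
$$|\zeta(t)|\le Ke^{-at}|\zeta(0)|+K\sup_{s\le t}e^{-a(t-s)}\big(|e(s)|+|w(s)|\big),\tag{8}$$
$$|\eta|+|u|+|z|\le K|\zeta|,\qquad|\dot z|\le K(|\zeta|+|w|).\tag{9}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\mathcal Y=\{g(x+\eta,x):x\in\mathcal X,\ |\eta|\le\bar\rho\}$. Suppose that*
$$\theta\le\frac1{8K^2},\qquad\rho_0\le\frac{\bar\rho}{16K^2},\qquad \bar h:=2l(\aleph+1)h_{\rm mati}+h_{\rm mad}\le\frac1{32K^2}.\tag{10}$$

1. *If $M$ is separable at every point of $M\cap\mathcal Y$, then for all sufficiently large $B$ there is a $B$-bit scheme such that*
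$$|\eta(t)|+|u(t)|\le K\bar\rho\,e^{-a h_{\min}t/h_{\rm mati}}.\tag{11}$$
2. *Whether or not $M$ is separable, $\mathcal E(B)=O(2^{-B/n_y})$ as $B\to\infty$.*

*Proof:* Let $\iota(t)$ be the piecewise linear function with $\iota(t_j)=j$. For $\delta\in[0,\bar\rho]$, put
$$\mu(t)=\max\{\bar\rho e^{-ah_{\min}\iota(t)},\delta\}.$$
Then $e^{-a(t-s)}\mu(s)\le\mu(t)\le\mu(s)$ for $s\le t$. Also, $\mu(t_j)$ depends only on $j$.

Divide the transmissions into frames of length $l(\aleph+1)$. At the first instant $t'$ of a frame, the nodes encode their samples with a quantizer on $\mathcal Y$ of range $16K^2$ and resolution $\mu(t')/(16K)$. Each node in turn sends its word $\aleph+1$ times, so at least one copy arrives. The controller holds, as $\hat z$, the decoded value of the newest complete frame. Before the first frame is complete, it uses $\hat z=0$.

For item 1, take $\delta=0$ and the quantizer of Proposition 1. For item 2, round each $y_i$ uniformly and evaluate $\psi$ at the rounded values. This gives the required resolution for some $\delta=O(2^{-B/n_y})$.

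Suppose that $|\zeta|\le\mu$ on $[0,t]$. On this interval, $m\le K\mu$, so $|w|\le\mu/(4K)$ and $|\dot z|\le2K\mu$. Moreover $|z|\le K\mu$, so the quantizer does not saturate. At every $s\le t$, the value $\hat z(s)$ is therefore within $\mu(t')/(16K)$ of $z(t')$ for some $t'\in[s-\bar h,s]$. Before the first complete frame, this holds with $t'=0$ by the bound on $\rho_0$. Since $\mu(t')\le2\mu(s)$,
$$|e(s)|\le4K\bar h\,\mu(s)+\frac{\mu(s)}{8K}\le\frac{\mu(s)}{4K}.$$
Now (8) gives $|\zeta(t)|\le(\frac1{16}+\frac12)\mu(t)$. By continuity, $|\zeta|$ never reaches $\mu$. Both items follow from (9) and $\iota(t)\ge t/h_{\rm mati}$. ∎

**Remark 1.** If $z$ is the difference between the plant output and the reference output, then $\psi$ is linear. So $M$ is separable however the components of the two outputs are assigned to nodes. No regularity is needed in Theorem 2. □

### B. Error Floor

Let $f(x^0,u^0)=0$ and $y^0=g(x^0,x^0)$. Let $A$ and $G$ be the derivatives of $f$ with respect to the state and the input at $(x^0,u^0)$. Let $C$ be the derivative of $\eta\mapsto\psi(g(x^0+\eta,x^0))$ at $0$.

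**Assumption 3.** The sets $\mathcal X$ and $\mathcal U$ are closed balls of radius $r>0$ about $x^0$ and $u^0$. The pair $(A,G)$ is controllable, $C$ has rank $k$, and $y^0$ is regular. The map $x\mapsto g(x,x)$ is a submersion into $M$ at $x^0$.

The last condition says that the reference can produce every zero-error measurement near $y^0$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, together with one of the following conditions.*

*(a) $k=1$, $A$ has an eigenvalue with positive real part, and $M$ is not separable at $y^0$.*

*(b) $y^0$ is curved, and $A$ has an eigenvector $v_0\in\mathbb C^n$, with eigenvalue of positive real part, such that $Cv_0\in\mathcal V+\mathrm i\mathcal V$.*

*Then, for any positive $r,\theta,\rho_0$ and any network parameters, there is $c_1>0$ such that $\mathcal E(B)\ge2^{-c_1B}$ for all $B\ge1$.*

*Proof:* Fix a scheme. Let the network use $t_j=jh$ with $h=h_{\rm mati}$, no delay and no loss. The *record* is the list of transmitting nodes and their packets. It determines $u$. We may assume that no admissible solution escapes in finite time. Implied constants below depend neither on the scheme nor on $B$.

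**Step 1: a periodic reference.** By controllability, there are smooth inputs $\beta_1,\dots,\beta_n$, compactly supported in $(0,h)$, that steer the linearization from $0$ to independent states. By the implicit function theorem, any $x$ near $x^0$ is steered to any $x'$ near $x^0$ in time $h$ by an input $u^0+\sum_\nu\lambda_\nu(x,x')\beta_\nu$. Here $\lambda$ is smooth and $\lambda(x^0,x^0)=0$. All feedforward inputs below are concatenations of these inputs.

In case (b), put $\bar x=x^0$. In case (a), use Lemma 1 and the submersion to choose $\bar x$ close to $x^0$ such that $\bar y=g(\bar x,\bar x)$ is curved. Steering $\bar x$ to itself gives an $h$-periodic reference in the interior of $\mathcal X\times\mathcal U$. Let
$$\dot\eta=A(t)\eta+G(t)u\tag{12}$$
be the linearization along it. Write its solution after one period as $\mathsf A\eta+\mathsf Gu$, where $\mathsf G$ acts on the input segment. Let $\mathsf C$ be the analogue of $C$ at $\bar x$.

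If $\bar x$ is close enough to $x^0$, the rank conditions persist and $\mathsf A$ is close to $e^{Ah}$. In both cases there is thus a real unit vector $v$ such that $\mathsf A^jv$ is unbounded and $\mathsf C\mathsf A^jv\in\mathcal V$ for all $j\ge0$. Define $\kappa>0$, and then choose $N\ge2$, by
$$\kappa\Big(\frac1h+\max_t\|A(t)\|\Big)=\frac{\theta e^{-h}}2,\qquad\kappa|\mathsf A^{N-1}v|\ge4.$$

We prove the following claim for a sufficiently large $c_1$.

*Claim.* Suppose that an admissible history up to $t_J$ has $x_{\rm r}(t_J)=\bar x$ and $0<\rho:=m(t_J)\le2^{-c_1B}$. Then it has an admissible continuation with $x_{\rm r}(t_{J+N})=\bar x$ and $m(t_{J+N})\ge2\rho$.

Suppose that the claim fails. Fix the history, including the transmission at $t_J$, and relabel $t_J$ as $t_0=0$. Any partial continuation that ends at a transmission time with $x_{\rm r}$ near $\bar x$ can be completed by setting $w=0$ and steering the reference to $\bar x$. Hence, after any such continuation, the input on the next interval satisfies $|u|\le2e^{Nh}\rho$.

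**Step 2: two random continuations.** Let $u_j$ be the input on $[t_j,t_{j+1})$. For $\sigma\in\{0,1\}$, define
$$\eta_1^\sigma=\mathsf A\eta(0)+\mathsf Gu_0+\sigma\kappa\rho v,\qquad\eta_{j+1}^\sigma=\mathsf A\eta_j^\sigma+\mathsf Gu_j,\qquad z_j^\sigma=\mathsf C\eta_j^\sigma.$$
These quantities are functions of the record before $t_j$. For a common record,
$$\eta_j^1-\eta_j^0=\kappa\rho\,\mathsf A^{j-1}v,\qquad z_j^1-z_j^0\in\mathcal V.\tag{13}$$
Along every record that occurs, $\eta_j^\sigma=O(\rho)$ and $|z_j^\sigma|\le\hat\rho$, where $\hat\rho$ is a fixed multiple of $\rho$. Use Proposition 2 at scale $\hat\rho$. In scenario $\sigma$, draw the measurement at $t_j$, for $1\le j<N$, from $\mathbb P_{z_j^\sigma}$ with fresh randomness.

We check that each drawn value $y$ can be realized. Let $\mathsf C^+$ be a right inverse of $\mathsf C$, and write $\eta=\eta_j^\sigma+\mathsf C^+\chi$. The map $(x,\chi)\mapsto g(x+\eta,x)$ is a submersion near $(\bar x,0)$, uniformly for small $\rho$. Indeed, at $\eta=0$ its $x$-derivatives span the tangent space of $M$, and its $\chi$-derivatives are transversal to $M$. By (6), the equation $g(x+\eta,x)=y$ has a solution with $|x-\bar x|+|\chi|=O(\rho^\gamma)$. From (3),
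$$\psi(y)=\mathsf C\eta+O\big(|\eta|(|\eta|+|x-\bar x|)\big).$$
Comparing with (6) gives $|\chi|\lesssim\rho^{1+\gamma}+\rho^\gamma|\chi|$, so $\chi=O(\rho^{1+\gamma})$. This pair $(x,\eta)$ is the target for time $t_j$. The target for $t_N$ is $(\bar x,\eta_N^\sigma)$.

On $[t_{j-1},t_j]$, steer the reference to its target. It then stays within $O(\rho^\gamma)$ of the periodic reference, so it is admissible. Let $\tilde\eta$ solve (12) from the actual value $\eta(t_{j-1})$, and let $\varpi$ be the target value of $\eta$ minus $\tilde\eta(t_j)$. Prescribe
$$\eta(t)=\tilde\eta(t)+\frac{t-t_{j-1}}h\,\varpi,$$
and define $w$ as the residual in (2). Since $\eta,u=O(\rho)$,
$$|w|\le\Big(\frac1h+\max_t\|A(t)\|\Big)|\varpi|+O(\rho^{1+\gamma}).$$
Here $|\varpi|\le\kappa\rho+O(\rho^{1+\gamma})$ on the first interval, and $\varpi=O(\rho^{1+\gamma})$ afterwards. As $m(t)\ge\rho e^{-t}$, the choice of $\kappa$ ensures (4) when $\rho$ is small. Both scenarios are therefore admissible.

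**Step 3: the scenarios share a record.** Fix a value $R$ of the record at $t_1,\dots,t_{N-1}$ that occurs in at least one scenario. Let $Y_i$ be the list of samples of node $i$ at these times. Let $1_R(Y_1,\dots,Y_l)$ indicate that these samples produce $R$. Multiplying the conditional probabilities shows that $\Pr_\sigma[R]$ is the expectation of $1_R$ under *independent* samples with laws $\mathbb P_{z_j^\sigma(R)}$.

The function $1_R$ is a product of packet conditions, each involving one $Y_i$, and at most $lN$ comparisons between the priorities of two nodes. Each $Y_i$ takes at most $|\mathcal G|^N$ values. In each comparison, we can thus replace the priorities by their ranks, which have $\ell=O(\log(1/\rho))$ binary digits.

Split a comparison according to the first digit at which the ranks differ. This gives $\ell$ terms, each a product of one-node conditions and a test that two prefixes $\pi,\pi'$ are equal. The equality test is the average of $S(\pi)S(\pi')$ over all sign functions $S$. Consequently, $1_R$ is a linear combination of product functions of $(Y_1,\dots,Y_l)$, with total absolute weight at most $\ell^{\,lN}$.

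For one such product function, change the law of the samples from $\sigma=0$ to $\sigma=1$ one time at a time. With the other samples fixed, (7) and (13) show that each change costs at most $\hat\rho^\gamma$. There are at most $(l2^B)^N$ records, so
$$\sum_R\big|\Pr\nolimits_0[R]-\Pr\nolimits_1[R]\big|\le(l2^B)^N\ell^{\,lN}N\hat\rho^\gamma=O(2^{NB}\rho^{\gamma/2}).$$
For large $c_1$, this is less than $2$, and all earlier smallness requirements hold. Some record then occurs in both scenarios. By (13), the two values of $\eta(t_N)$ are at least $4\rho$ apart. One of them has norm at least $2\rho$, a contradiction. This proves the claim.

**Step 4: iteration.** Start with $x_{\rm r}(0)=\bar x$ and $0<|\eta(0)|\le\rho_0$, so that $m(t)>0$ for all $t$. Whenever $m(t_J)\le2^{-c_1B}$, apply the claim. Otherwise follow the periodic reference for one interval with $w=0$. Each use of the claim at least doubles $m$, so $m(t_J)>2^{-c_1B}$ infinitely often. By (4), this implies $\limsup_{t\to\infty}(|\eta|+|u|)\ge2^{-c_1B}$. ∎

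**Remark 2.** The proof uses noise-free sensors, a smooth feedforward input, and a network without delay or loss. It applies to every $h>0$, so faster sampling does not remove the floor. The requirement $\theta>0$ does matter. If $(\eta,z)$ obeys an exactly known linear equation, the nodes can instead send successive digits of finitely many initial samples. □

### C. The Dichotomy

**Theorem 4.** *Let $k=1$, and let Assumptions 1 and 3 hold. Suppose that $(A,C)$ is detectable and that $A$ has an eigenvalue with positive real part. There is $c_0>0$ such that the following holds whenever $r$, $\theta$, $\rho_0$ and $(\aleph+1)h_{\rm mati}+h_{\rm mad}$ are at most $c_0$.*

1. *If $M$ is separable at $y^0$, then for all sufficiently large $B$ some $B$-bit scheme makes $\eta$ and $u$ converge exponentially. In particular, $\mathcal E(B)=0$.*
2. *If $M$ is not separable at $y^0$, then $\mathcal E(B)>0$ for every $B\ge1$. Moreover, there are $c_1,c_2>0$ such that, for all sufficiently large $B$,*
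$$2^{-c_1B}\le\mathcal E(B)\le2^{-c_2B}.$$

*Proof:* Choose $F_{\rm c}$ and $L_{\rm c}$ so that $A+GF_{\rm c}$ and $A-L_{\rm c}C$ are Hurwitz. Use the controller
$$\dot x_{\rm c}=(A+GF_{\rm c}-L_{\rm c}C)x_{\rm c}+L_{\rm c}\hat z,\qquad u=F_{\rm c}x_{\rm c}.$$
For $|\zeta|\le\bar\rho$, the closed loop is
$$\dot\zeta=A_{\rm cl}\zeta+(w,L_{\rm c}e)+O((r+\bar\rho)|\zeta|),$$
with $A_{\rm cl}$ Hurwitz. A quadratic Lyapunov function gives (8), with $K$ and $a$ uniform for small $r$ and $\bar\rho$. The function $\psi(g(x+\eta,x))$ and its $x$-derivative vanish at $\eta=0$, which gives (9).

Fix a small $\bar\rho$, and then choose $c_0$ so that (10) holds. In the separable case, take both small enough that $M$ is separable at all points of $M\cap\mathcal Y$. Theorems 2 and 3 now give the result. ∎

## VI. On the Existence of Indistinguishable Measurements

This section proves Proposition 2. For a real polynomial $p$ on $T$ of degree at most $d_0$, let $[p]$ be its distance from the additive polynomials in a fixed norm.

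### A. An Oscillatory Estimate

**Lemma 4.** *Let each $F_i$ be bounded and measurable, and vanish for $|s_i|>1$. Then*
$$\Big|\int_Te^{\mathrm ip(s)}\prod_iF_i(s_i)\,ds\Big|\lesssim(1+[p])^{-1/24}\|F_1\|_2\|F_2\|_2\prod_{i\ge3}\|F_i\|_\infty.\tag{14}$$

*Proof:* Call the integral $I$, and normalize $\|F_i\|_\infty\le1$ for $i\ge3$. The Cauchy–Schwarz inequality gives $|I|\lesssim\|F_1\|_2\|F_2\|_2$, so assume $[p]\ge1$.

**Case 1: $l=2$.** Here $p$ is quadratic. Up to additive terms, which can be absorbed into the $F_i$, it equals $b_1^{\mathsf T}\Theta b_2$ with $\|\Theta\|\gtrsim[p]$. Diagonalize $\Theta$ by rotations, and apply Plancherel's theorem in the pair of coordinates with the largest singular value. Cauchy–Schwarz in the remaining variables gives $|I|\lesssim[p]^{-1/2}\|F_1\|_2\|F_2\|_2$.

**Case 2: $l\ge3$.** Let $T'=\{(s,s')\in T\times T:s_1=s_1'\}$ and $q=p(s)-p(s')$. Cauchy–Schwarz in $s_1$ gives
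$$|I|^2\lesssim\|F_1\|_2^2\,\Big|\int_{T'}e^{\mathrm iq}H\Big|,\qquad H=1_{|b_1|\le1}\prod_{i\ge2}F_i(s_i)\overline{F_i(s_i')}.\tag{15}$$
Call $b_1,s_2,\dots,s_l,s_2',\dots,s_l'$ the *blocks*. They determine a point of $T'$. Two vectors of $T'$ are *disjoint* if, in each block, at least one of them vanishes.

We first show that $p$ is additive if $\partial_{\mathsf v}\partial_{\mathsf v'}q\equiv0$ for all disjoint $\mathsf v,\mathsf v'$. Let $E\in T$ change only $b_i$, and let $V\in T$ satisfy $V_i=0$. For $i\ge2$, use the disjoint pair $(E,0),(V,V)$. For $i=1$, use $(E,E),(V,0)$. In both cases we obtain $\partial_V\partial_Ep=0$. Thus $\partial_{b_i}p$ depends only on $s_i$, and integration along the ray from $0$ to $b$ shows that $p(a,b)-p(a,0)$ is additive.

Now set $b=0$ and use $a_2,\dots,a_l$ as coordinates. Take indices $i\ne j$ and $i'\ne j'$ in $\{2,\dots,l\}$. Let $\mathsf v$ shift $a_i$ and $a'_{i'}$ by one vector, and let $\mathsf v'$ shift $a_j$ and $a'_{j'}$ by another. These vectors are disjoint, so
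$$\partial_{a_i}\partial_{a_j}p(s)=\partial_{a_{i'}}\partial_{a_{j'}}p(s')\quad\text{whenever }s_1=s_1'.$$
All these mixed Hessians therefore equal one matrix function $\mathsf H(a_2+\dots+a_l)$. Exchanging $i$ and $j$ shows that $\mathsf H$ is symmetric. Equality of mixed third derivatives then shows that its derivative is totally symmetric. Hence $\mathsf H$ is the Hessian of a polynomial $p_1$. The difference $p-p_1(a_2+\dots+a_l)$ has no mixed derivatives between distinct nodes, so $p$ is additive.

By finite dimensionality, there is a fixed finite list of disjoint pairs such that, for each $p$, one pair satisfies $\|\partial_{\mathsf v}\partial_{\mathsf v'}q\|\gtrsim[p]$. Write the points of $T'$ as $\omega+\tau\mathsf v+\tau'\mathsf v'$, with $\omega$ in a complementary subspace. The support of $H$ lies in a fixed cube in these coordinates. Disjointness gives a factorization $H=H_\omega(\tau)H'_\omega(\tau')$.

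Let $\mathsf K_\omega$ be the integral operator with kernel $e^{\mathrm iq}$ in $(\tau,\tau')$ on this cube. By Cauchy–Schwarz in $\omega$,
$$\Big|\int_{T'}e^{\mathrm iq}H\Big|\le\Big(\int\|\mathsf K_\omega\|^2d\omega\Big)^{1/2}\|H\|_2.\tag{16}$$
Next,
$$\int\|\mathsf K_\omega\|^4d\omega\le\int\operatorname{tr}\big[(\mathsf K_\omega^*\mathsf K_\omega)^2\big]d\omega=\int e^{\mathrm iQ},$$
where
$$Q=q(\omega,\tau_1,\tau_1')-q(\omega,\tau_2,\tau_1')+q(\omega,\tau_2,\tau_2')-q(\omega,\tau_1,\tau_2').$$
This polynomial has no constant term, and $\partial_{\tau_1}\partial_{\tau_1'}Q=\partial_{\mathsf v}\partial_{\mathsf v'}q$. Thus $\|Q\|\gtrsim[p]$. By Lemma 2 and Hölder's inequality, the first factor in (16) is $O([p]^{-1/12})$.

Since $l\ge3$, the blocks $s_2$ and $s_2'$ are independent coordinates on $T'$. Hence $\|H\|_2\lesssim\|F_2\|_2^2$. Substitution into (15) proves (14). ∎

### B. Construction of the Distributions

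Let $P$ be as in Lemma 3. Put $\Omega=\{s\in T:|s_i|\le1\text{ for all }i\}$ and $L=2+\max_\Omega|P|$. For $c\in\mathbb R^k$ with $|c|\le1$, define a measure $\nu_c$ on pairs $(s,\alpha)$ as follows. Take Lebesgue measure in $(s,\alpha_2,\dots,\alpha_l)$, determine $\alpha_1$ from
$$\sum_i\alpha_i=P(s)+c,\tag{17}$$
and restrict to $s\in\Omega$ and $|\alpha_i|\le L$ for all $i$. The total mass is bounded above and below by positive constants, uniformly in $c$.

**Lemma 5.** *If $c-c'\in\mathcal V$ and the measurable functions $F_i(s_i,\alpha_i)$ are bounded by one, then*
$$\Big|\int\prod_iF_i\,d\nu_c-\int\prod_iF_i\,d\nu_{c'}\Big|\lesssim|c-c'|^{1/24}.$$
*The same bound holds after the measures are normalized.*

*Proof:* Set $F_i=0$ outside $|s_i|\le1$, $|\alpha_i|\le L$. Let $\hat F_i(s_i,\xi)$ be the Fourier transform in $\alpha_i$, which is uniformly bounded. For fixed $s$, the integral over $\alpha$ is the convolution of the $F_i(s_i,\cdot)$ evaluated at $P(s)+c$. Its Fourier transform is integrable, because $l\ge2$. Therefore
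$$\int\prod_iF_i\,d\nu_c=(2\pi)^{-k}\int e^{\mathrm i\xi\cdot c}\int_Te^{\mathrm i\xi\cdot P(s)}\prod_i\hat F_i(s_i,\xi)\,ds\,d\xi.$$
The seminorm $\xi\mapsto[\xi\cdot P]$ has kernel $Z$, and $c-c'\perp Z$. Hence $|\xi\cdot(c-c')|\lesssim[\xi\cdot P]\,|c-c'|$, and so
$$|e^{\mathrm i\xi\cdot c}-e^{\mathrm i\xi\cdot c'}|\lesssim\big([\xi\cdot P]\,|c-c'|\big)^{1/24}.$$
By Lemma 4, the difference of the two integrals is at most a constant times
$$|c-c'|^{1/24}\int\|\hat F_1(\cdot,\xi)\|_2\,\|\hat F_2(\cdot,\xi)\|_2\,d\xi.$$
The last integral is bounded, by Cauchy–Schwarz and Plancherel's theorem. Taking all $F_i=1$ bounds the difference of the total masses, which gives the normalized statement. ∎

*Proof of Proposition 2:* Define $\varepsilon$ by $\varepsilon^{d+1/2}=\rho$. For $|z|\le\rho$, put $c=z/\varepsilon^d$, so that $|c|\le\varepsilon^{1/2}$. Draw $(s,\alpha)$ from the normalized measure $\nu_c$. Take the point with coordinates $\varepsilon s+\varepsilon^d\alpha$, and round each node's original coordinates to a grid of mesh $\rho^2$. Let $\mathbb P_z$ be the law of the result. Let $\mathcal G_i$ consist of the grid points within $\rho^\gamma$ of $\bar y_i$, so that $|\mathcal G|\le\rho^{-2n_y}$ for small $\rho$.

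By (5) and (17), $|y-\bar y|=O(\varepsilon)$ and $\psi(y)=z+O(\rho\varepsilon^{1/2})$. Each $y_i$ is a function of $(s_i,\alpha_i)$ alone. Lemma 5 therefore bounds the left side of (7) by $O(\varepsilon^{1/48})$. Finally, $\varepsilon\le\rho^{2/7}$ gives $\varepsilon^{1/48}\le\rho^{1/168}$. Since $\gamma<1/168$, (6) and (7) hold for small $\rho$. ∎

## VII. Illustrative Example

Consider a fully actuated two-link arm in a vertical plane. The links have unit length and carry unit point masses at their ends. Let $\vartheta_1,\vartheta_2$ be their angles from the horizontal, and let $g_0$ be the gravitational acceleration. The error $z$ is the difference between the tip heights of the arm and of a reference arm. Node 3 measures the reference height.

At the equilibrium $(\vartheta_1,\vartheta_2)=(\pi/3,-\pi/6)$, the inertia matrix is $\operatorname{diag}(2,1)$. With generalized forces as inputs, the linearization is
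$$\ddot\eta_1=\tfrac{\sqrt3}2g_0\eta_1+\tfrac12u_1,\qquad\ddot\eta_2=-\tfrac12g_0\eta_2+u_2,\qquad z=\tfrac12\eta_1+\tfrac{\sqrt3}2\eta_2.$$
It is controllable, observable and unstable. Both of the following arrangements satisfy Assumption 3.

**Absolute angles.** If $y_1=\vartheta_1$ and $y_2=\vartheta_2$, then $\psi=\sin y_1+\sin y_2-y_3$. This is separable, so Theorem 4 gives local exponential tracking with a fixed packet length.

**Joint angles.** If $y_1=\vartheta_1$ and $y_2=\vartheta_2-\vartheta_1$, then $\psi=F(y_1,y_2)-y_3$ with $F=\sin y_1+\sin(y_1+y_2)$. At the equilibrium,
$$\partial_1\partial_2\log|\partial_1F/\partial_2F|=2\sqrt3-\tfrac83\ne0.$$
Separability would make $\partial_1F/\partial_2F$ equal to $\varphi_1'(y_1)/\varphi_2'(y_2)$, which implies (1). So $M$ is not separable, and every scheme has a positive error floor.

The two arrangements differ only by an invertible linear change of the measurements. A controller with access to all of them could not tell the two problems apart.

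For a vector example, let three nodes measure rotations $R_1,R_2,R_3$ near the identity, with error $\log(R_1R_2R_3)$. In exponential coordinates, the quadratic term on $T$ is $\frac12a_1\times a_2$. An additive polynomial has a symmetric mixed Hessian in $(a_1,a_2)$. The mixed Hessian of $\xi\cdot(a_1\times a_2)$ is antisymmetric and nonzero for every $\xi\neq0$. Hence the point is curved and $\mathcal V=\mathbb R^3$. Under Assumption 3, Theorem 3(b) applies to every plant whose linearization has an eigenvalue with positive real part.

## VIII. Conclusions

For a scalar error and regular sampled sensors near a controllable, detectable and unstable equilibrium, robust exact tracking at a finite bit rate is possible precisely when the zero-error manifold is separable. A modulo quantizer achieves it in that case. In the other case, the optimal asymptotic error decreases exponentially with the packet length but never vanishes.

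Three questions remain open. For vector errors, a necessary and sufficient condition for tracking would have to account for plants that are detectable from a separable part of the error. Non-regular webs and sensors that observe in continuous time are not covered by the converse. Finally, the exponents $c_1$ and $c_2$ have not been matched.

## Appendix

*Proof of Lemma 1:* If $M$ is separable at $y^0$, all nearby points are flat. For the converse, split the original coordinates as $y_i=(a_i,b_i)$ so that $D_i=\partial\psi/\partial a_i$ is invertible near $y^0$. On $M$, define
$$K_i=D_i^{-1}\frac{\partial\psi}{\partial b_i},\qquad J_i=D_i^{-1}D_1.$$
These matrices depend only on the tangent space of $M$, and not on the defining function. Consider the following identities, where (F2) and (F3) apply only to $l\ge3$ and $i\ge2$.

- **(F1)** The derivative of $K_i$ vanishes along the directions of $M$ that fix $y_i$.
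- **(F2)** The derivative of $J_i$ vanishes along the directions of $M$ that fix $y_1$ and $y_i$.
- **(F3)** The form $\Gamma_i=J_i^{-1}\partial_{y_1}J_i$ satisfies $\partial_{y_i}\Gamma_i=0$ and $\Gamma_i=\Gamma_2$.

To define $\Gamma_i$ and its derivative, parametrize $M$ by all coordinates except one block $a_j$ with $j\notin\{1,i\}$.

On a manifold $\{\sum_i\varphi_i=0\}$, we have $K_i=(\partial_{a_i}\varphi_i)^{-1}\partial_{b_i}\varphi_i$ and $J_i=(\partial_{a_i}\varphi_i)^{-1}\partial_{a_1}\varphi_1$. So the identities hold there. At a given point, they involve only the $d_0$-jet of the manifold. At a flat point, $M$ has the same $d_0$-jet as a separable manifold. The identities therefore hold on $M$ near $y^0$, and (F1) gives $K_i=K_i(y_i)$.

**Case 1: $l=2$.** Write $M$ as $a_2=F(y_1,b_2)$. Then $\partial_{b_2}F=-K_2(F,b_2)$. Integrating along the segment from $b_2^0$ to $b_2$ gives
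$$F(y_1,b_2)=\Xi\big(F(y_1,b_2^0),b_2\big),$$
where $\Xi$ is smooth and $\Xi(\cdot,b_2^0)$ is the identity. Inverting $\Xi$ in its first argument expresses $M$ as $F(y_1,b_2^0)+\varphi_2(y_2)=0$.

**Case 2: $l\ge3$.** By (F2) and (F3), $J_i=J_i(y_1,y_i)$, and all $\Gamma_i$ equal one form $\Gamma(y_1)$. Put $W_1(y_1)=J_2(y_1,y_2^0)$, so that $dW_1=W_1\Gamma$. For $i\ge2$, it follows that $\partial_{y_1}(W_1J_i^{-1})=0$. Thus $W_i:=W_1J_i^{-1}$ depends only on $y_i$.

The form $\omega_i=W_i(da_i+K_i\,db_i)$ involves only node $i$. At points of $M$,
$$\sum_i\omega_i=W_1D_1^{-1}d\psi.$$
Hence $\sum_i\omega_i$ and $\sum_id\omega_i$ vanish on the tangent spaces of $M$.

Fix $i$, and choose two further distinct nodes $j$ and $j'$. By regularity, any two vectors of $\mathbb R^{n_i}$ extend to tangent vectors of $M$ supported on $\{i,j\}$ and $\{i,j'\}$, respectively. Evaluating the sum of the exterior derivatives on this pair gives $d\omega_i=0$. So $\omega_i=d\varphi_i$ locally. The function $\sum_i\varphi_i$ has rank $k$ and is constant on $M$, which proves separability. ∎
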